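\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\spt}{spt}

\title[Quantitative sufficiency of $\infty$-cyclical monotonicity]{Sharp quantitative sufficiency of $\infty$-cyclical monotonicity in multimarginal optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
De Pascale and Kausamo proved that infinitely cyclically monotone plans minimise the maximal cost in multimarginal transport. We ask how far from optimal a plan can be when this condition is tested on at most $k$ points at a time. For every non-degenerate $C^2$ cost with three or more marginals on $[0,1]^d$, the worst gap has exact order $(\log k)^{-2/(d+1)}$. For Lipschitz costs the sharp order is $(\log k)^{-1/d}$. With two marginals the gap is bounded by a negative power of $k$.
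\end{abstract}

\maketitle

\section{Introduction}

\subsection{The supremal transport problem}
Let $X^1,\dots,X^N$ be compact metric spaces, $X=\prod_i X^i$, and let $c:X\to\R$ be continuous. Given probability measures $\mu^i$ on $X^i$, we write $\Pi(\mu^1,\dots,\mu^N)$ for the set of their couplings, or plans, and study
\[
\min_{\gamma\in\Pi(\mu^1,\dots,\mu^N)}C_\infty[\gamma],\qquad C_\infty[\gamma]:=\max_{\spt\gamma}c. \tag{P$_\infty$}
\]
The natural optimality condition for this problem is infinite cyclical monotonicity. For $N=2$ it was introduced by Champion, De Pascale and Juutinen \cite{CDJ} and developed by Jylh\"a \cite{J}. De Pascale and Kausamo \cite{DK} proved that it implies optimality for every $N$. The corresponding result for the integral cost $\int c\,d\gamma$ is due to Griessler \cite{G}.

The proof in \cite{DK} turns two discrete plans into tables of points by clearing the denominators of their weights, compares the tables, and concludes by $\Gamma$-convergence. It gives no control on the number of rows. This paper determines how many rows are needed to guarantee a given accuracy.

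\subsection{Monotonicity of finite order and the main theorems}
A \emph{table} is a finite list of points of $X$, called its rows. As in \cite{DK}, rows may be repeated and are counted with multiplicity. A \emph{rearrangement} of a table is obtained by permuting each of its $N$ columns separately.

\begin{definition}
A set $\Gamma\subset X$ is \emph{$k$-ICM} if no table with at most $k$ rows, all in $\Gamma$, has a rearrangement with strictly smaller maximal cost. A measure is $k$-ICM if it is concentrated on such a set. It is \emph{ICM} (infinitely cyclically monotone) if it is $k$-ICM for every $k$. We set
\[
\Delta_k(c):=\sup\big\{C_\infty[\gamma]-C_\infty[\beta]\ :\ \gamma,\beta\in\mathcal P(X)\text{ have the same marginals, $\gamma$ is $k$-ICM}\big\}.
\]
\end{definition}

The closure of a $k$-ICM set is $k$-ICM, so a measure is $k$-ICM exactly when its support is. In the following statements $X^i=[0,1]^d$ for all $i$, and $\nabla_i$ is the gradient in the variable $x^i$.

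\begin{definition}\label{nondeg}
Let $N\ge3$. A cost $c\in C^2(X)$ is \emph{non-degenerate} if there is an interior point $\bar x$ such that
\begin{enumerate}
\item $\nabla_jc(\bar x)\ne0$ for $j=1,2,3$;
\item for $j=2,3$ the bilinear form $D^2_{x^1x^j}c(\bar x)$ is non-degenerate on $H^1\times H^j$, where $H^i:=\nabla_ic(\bar x)^\perp$.
\end{enumerate}
\end{definition}

Condition (2) is the rotational curvature condition of Phong and Stein, and it is empty for $d=1$. If the two mixed Hessians are non-zero multiples of the identity, the definition only asks that $\nabla_1c\cdot\nabla_jc\neq0$ at $\bar x$ for $j=2,3$. Thus $\pm\sum_{i<j}|x^i-x^j|^2$ and $|\sum_ix^i|^2$ are non-degenerate in every dimension. Our main result is the following.

\begin{theorem}\label{main}
Let $N\ge3$, $d\ge1$, and let $c\in C^2(X)$ be non-degenerate. There is a constant $C=C(c,N,d)$ such that
\[
C^{-1}(\log k)^{-\frac2{d+1}}\le\Delta_k(c)\le C(\log k)^{-\frac2{d+1}}\qquad\text{for all }k\ge2.
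\]
The upper bound holds for every $c\in C^{1,1}(X)$.
\end{theorem}

In other words, the order of monotonicity that guarantees optimality up to $\eps$ is $\exp(\Theta(\eps^{-(d+1)/2}))$. The second theorem shows that the exponent depends on the regularity of the cost, while the logarithm is caused by the third marginal.

\begin{theorem}\label{second}
The following hold for all $k\ge2$, with $C=C(c,N,d)$.
\begin{enumerate}
\item[(a)] If $N\ge3$ and $c$ is Lipschitz, then $\Delta_k(c)\le C(\log k)^{-1/d}$. For $c=\|x^1-x^2\|_1+\|x^1-x^3\|_1$ one also has $\Delta_k(c)\ge C^{-1}(\log k)^{-1/d}$.
\item[(b)] If $N\ge3$, $c\in C^1(X)$, and three of the gradients $\nabla_ic$ are non-zero at a common point, then $\Delta_k(c)\ge C^{-1}(\log k)^{-1}$.
\item[(c)] If $N=2$, then $\Delta_k(c)\le Ck^{-1/d}$ for Lipschitz $c$, and $\Delta_k(c)\le Ck^{-2/(d+1)}$ for $c\in C^{1,1}(X)$.
\end{enumerate}
\end{theorem}

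The marginals giving the lower bounds are finitely supported and depend on $k$. We do not claim that the bounds in (c) are sharp.

We know of no earlier rate for $\Delta_k$. Cyclical monotonicity of finite order for the two-marginal integral problem appears in the analysis of minibatch and exchange algorithms \cite{CH,JLQY}. For the cost $\sum_ix^i$, Haus \cite{H} showed that the column swapping algorithm can stop far from the optimum. It is also known that three marginals allow complicated linear relations. De Loera and Onn \cite{DO} proved that three-way transportation problems encode all linear programs, and Berstein and Onn \cite{BO} found exponentially large primitive relations between three-way tables. Petrache \cite{P} used a relation with no finitely supported counterpart to build a cyclically monotone plan that is not optimal for an integral cost. Our lower bound uses a relation of the same general nature. The difficulty here is that the cost is prescribed and smooth, so we cannot choose which rows are forbidden.

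Sections \ref{prelim} and \ref{discr} prepare the upper bounds. Section \ref{lower} contains the construction for the lower bounds and the proofs of the two theorems.

\section{Preliminary results}\label{prelim}

\subsection{Existence of monotone minimisers}
We use the following standard fact (see \cite{KP,BG}). If a plan minimises the integral of a continuous cost on $X$, then no table with rows in its support has a rearrangement of smaller total cost. The next lemma follows from it by the approximation argument of \cite{CDJ}.

\begin{lemma}\label{exist}
For all marginals, \textup{(P$_\infty$)} has a minimiser that is ICM.
\end{lemma}

\begin{proof}
Let $V$ be the infimum in (P$_\infty$). Let $\beta_p$ minimise the integral of $e^{pc}$, and let $\beta$ be a weak limit of $\beta_p$ along a sequence $p\to\infty$. Since $\int e^{pc}d\beta_p\le e^{pV}$, we have $\beta_p(\{c>V+t\})\le e^{-pt}$ for $t>0$. These sets are open, so $\beta(\{c>V\})=0$ and $\beta$ is a minimiser.

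By the fact above, rearranging a table with $m$ rows in $\spt\beta_p$ lowers the maximum of $c$ by at most $(\log m)/p$. Every point of $\spt\beta$ is a limit of points of $\spt\beta_p$. Hence $\spt\beta$ is $m$-ICM for every $m$.
\end{proof}

\subsection{Integer arrays with equal marginals}
We regard an array $a:\{1,\dots,n\}^N\to[0,\infty)$ as a measure, and put
\[
K_2(n):=2n,\qquad K_N(n):=Nn\,N^{Nn/2}\quad(N\ge3).
\]
The next lemma is the usual determinant bound of integer programming \cite{S}. It takes the place of the rational approximation in \cite{DK}.

\begin{lemma}\label{integer}
Let $a,b$ be non-negative arrays with the same marginals, and let $a(\rr^*)>0$. There are non-negative integer arrays $a',b'$, with the same marginals as each other, such that
\[
\spt a'\subset\spt a,\qquad \spt b'\subset\spt b,\qquad a'(\rr^*)\ge1,\qquad \sum_\rr a'(\rr)\le K_N(n).
\]
\end{lemma}

\begin{proof}
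For arrays supported in $\spt a$ and $\spt b$, equality of the marginals is a linear system $\mathcal A(a',b')=0$ with $Nn$ equations. Each column of $\mathcal A$ has $N$ non-zero entries, all equal to $1$ or all equal to $-1$. The cone of non-negative solutions contains $(a,b)$, so it has an extreme ray on which $a'(\rr^*)>0$.

The columns in the support of this ray form a minimal dependent set. Say there are $m+1$ of them, with $m\le Nn$. By Cramer's rule the ray contains a vector $(a',b')$ whose non-zero entries are absolute values of $m\times m$ minors of $\mathcal A$. By Hadamard's inequality these are at most $N^{Nn/2}$. For $N=2$ they equal $1$, because the incidence matrix of a bipartite graph is totally unimodular. Since $b'\ne0$, at most $m$ of the non-zero entries belong to $a'$.
\end{proof}

\section{Discretisation of transport plans (cells adapted to the cost)}\label{discr}

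We first compare an arbitrary $k$-ICM plan with a competitor that is covered by products of cells. The cells are allowed to overlap.

\begin{proposition}\label{cells}
Let $\beta\in\Pi(\mu^1,\dots,\mu^N)$ and let $\ell^i:\spt\beta\to\{1,\dots,n\}$, $1\le i\le N$, be Borel maps. Let $F^i_r$ be the closure of $\{y^i:y\in\spt\beta,\ \ell^i(y)=r\}$. Assume that
\[
c\le t\quad\text{on }F^1_{\ell^1(y)}\times\dots\times F^N_{\ell^N(y)},\qquad\text{for every }y\in\spt\beta.
\]
Then $C_\infty[\gamma]\le t$ for every $K_N(n)$-ICM plan $\gamma\in\Pi(\mu^1,\dots,\mu^N)$.
\end{proposition}

\begin{proof}
Let $\mu^i_r$ be the $i$-th marginal of the restriction of $\beta$ to $\{\ell^i=r\}$. Write $\mu^i_r=f^i_r\mu^i$, with Borel functions $f^i_r\ge0$ such that $\sum_rf^i_r=1$. For $\rr=(r_1,\dots,r_N)$ set
\[
\gamma_\rr:=\Big(\prod_if^i_{r_i}(x^i)\Big)\gamma,\qquad a(\rr):=\gamma_\rr(X),\qquad b(\rr):=\beta(\{\ell^1=r_1,\dots,\ell^N=r_N\}).
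\]
Then $\gamma=\sum_\rr\gamma_\rr$, and the $i$-th marginal of $\sum_{\rr:\,r_i=r}\gamma_\rr$ is $\mu^i_r$. Hence $a$ and $b$ have the same marginals, and $\spt\gamma_\rr\subset\prod_iF^i_{r_i}$.

Whenever $a(\rr)>0$, let $z_\rr$ maximise $c$ on $\spt\gamma_\rr$. For some $\rr^*$ we have $c(z_{\rr^*})=C_\infty[\gamma]$. Take $a',b'$ from Lemma \ref{integer}, and form the table with $a'(\rr)$ copies of each $z_\rr$. It has at most $K_N(n)$ rows, all in $\spt\gamma$, and its maximal cost is $C_\infty[\gamma]$.

Attach the label $r_i$ to the $i$-th entry of each copy of $z_\rr$. Since $a'$ and $b'$ have the same marginals, the columns can be permuted so that exactly $b'(\rr)$ rows carry the labels $\rr$. Each new row then lies in a product $\prod_iF^i_{r_i}$ with $b(\rr)>0$, so its cost is at most $t$. As $\spt\gamma$ is $K_N(n)$-ICM, we get $C_\infty[\gamma]\le t$.
\end{proof}

\begin{remark}
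Taking $\beta$ optimal and cells of small diameter recovers the sufficiency theorem of \cite{DK}. (A cost with infinite values is first composed with $\arctan$.) The table in the proof has at most $Nn$ distinct rows, so its exponential size comes from the multiplicities.
\end{remark}

Cubes of side $\eps$ give an error of order $\eps$ with about $\eps^{-d}$ cells. For smooth costs we use plates of width $\sqrt\eps$ that are thin in the direction of $\nabla_ic$. To count them we use an approximate form of quasi-monotonicity; see \cite{DP} for the relation between quasi-monotone operators and (P$_\infty$). The device of moving each point along its normal before taking a net comes from the approximation of convex bodies by polytopes \cite{D,BI}.

\begin{lemma}\label{plates}
Let $S$ be a compact set of pairs $(y,p)$, with $y\in[0,1]^d$, $p\in\R^d$ and $|p|\le1$, such that
\begin{equation}\label{qm}
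\max\{p\cdot(y'-y),\ p'\cdot(y-y')\}\ge-\tfrac12|y-y'|^2\qquad\text{for all }(y,p),(y',p')\in S.
\end{equation}
For $0<\delta\le1$ there is a partition of $S$ into at most $C_d\delta^{-d-1}$ Borel sets such that any two pairs in the same set satisfy
\begin{equation}\label{close}
|y'-y|^2+|p\cdot(y'-y)|\le C_d\delta^2.
\end{equation}
\end{lemma}

\begin{proof}
The pairs with $|p|<\delta$ are divided according to a partition of $[0,1]^d$ into $O(\delta^{-d})$ cubes of diameter at most $\delta$. For each $\rho=2^j\delta\le1$, $j\ge0$, we shall divide $S_\rho:=S\cap\{\rho\le|p|<2\rho\}$ into $O(\rho\delta^{-d-1})$ sets. Summing over $\rho$ then proves the lemma.

For $(y,p)\in S_\rho$ put $q:=\rho p/|p|$ and $\omega:=y-q/4$, and define the plate
\[
\{x\in\R^d:\ |x-\omega|<\delta,\ |q\cdot(x-\omega)|<\delta^2\}.
\]
All plates lie in a fixed bounded set. Since $\rho\ge\delta$, each has volume at least $C_d^{-1}\delta^{d+1}/\rho$.

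Suppose that the plates of $(y,p)$ and $(y',p')$ meet, and let $\sigma:=|q-q'|$. Using a common point we get
\[
|\omega'-\omega|\le2\delta,\qquad |q\cdot(\omega'-\omega)|\le2\delta^2+\sigma\delta,\qquad |y'-y|\le2\delta+\sigma/4.
\]
Inequality \eqref{qm} remains true with $q,q'$ in place of $p,p'$, so by symmetry we may assume $q\cdot(y'-y)\ge-\frac12|y-y'|^2$. From $|q|=|q'|$ we have $q\cdot(q'-q)=-\sigma^2/2$. Therefore
\[
\frac{\sigma^2}8=q\cdot(\omega'-\omega)-q\cdot(y'-y)\le2\delta^2+\sigma\delta+\frac12\Big(2\delta+\frac\sigma4\Big)^2=4\delta^2+\frac32\sigma\delta+\frac{\sigma^2}{32}.
\]
It follows that $\sigma\le20\delta$. Substituting this in the preceding relations gives
\begin{equation}\label{meet}
|q-q'|+|y-y'|\le C\delta,\qquad |q\cdot(y'-y)|+|q'\cdot(y'-y)|\le C\delta^2.
\end{equation}

Choose a maximal family of pairwise disjoint plates. It has $O(\rho\delta^{-d-1})$ members. Assign each pair of $S_\rho$ to the first member that meets its plate. Meeting a given plate is an open condition, so this partition is Borel. If $(y,p)$ and $(y',p')$ are both assigned to the plate of $(y_0,p_0)$, then \eqref{meet} gives $|y-y'|\le2C\delta$ and
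\[
|q\cdot(y'-y)|\le|q-q_0|\,|y'-y|+|q_0\cdot(y'-y_0)|+|q_0\cdot(y-y_0)|\le C'\delta^2.
\]
Since $p$ is a multiple of $q$ by a factor in $[1,2)$, \eqref{close} follows.
\end{proof}

\begin{proposition}\label{smoothupper}
Let $X^i=[0,1]^d$ and $c\in C^{1,1}(X)$. For $0<\eps\le1$ there is $n\le C_d\eps^{-(d+1)/2}$ such that $\Delta_k(c)\le C(c,N,d)\,\eps$ for all $k\ge K_N(n)$.
\end{proposition}

\begin{proof}
After multiplying $c$ by a positive constant, we may assume that $|\nabla c|\le1$ and that $\nabla c$ is $1$-Lipschitz. Fix the marginals and let $\beta$ be the minimiser given by Lemma \ref{exist}. Exchanging the $i$-th coordinates of two points of $\spt\beta$ cannot strictly lower the cost of both. By Taylor's formula, the set
\[
S^i:=\{(y^i,\nabla_ic(y)):y\in\spt\beta\}
\]
therefore satisfies \eqref{qm}. Partition it by Lemma \ref{plates} with $\delta=\sqrt\eps$, and let $\ell^i(y)$ be the index of the part containing $(y^i,\nabla_ic(y))$. If $y\in\spt\beta$ and $z\in\prod_iF^i_{\ell^i(y)}$, then \eqref{close} yields
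\[
c(z)\le c(y)+\sum_i\Big(\nabla_ic(y)\cdot(z^i-y^i)+\tfrac12|z^i-y^i|^2\Big)\le C_\infty[\beta]+NC_d\,\eps.
\]
Proposition \ref{cells} concludes the proof.
\end{proof}

\section{Plans that are hard to improve, and conclusions}\label{lower}

In this section $X^i=[0,1]^d$, and $N\ge3$ until Subsection \ref{final}. We fix
\[
\eta:=10^{-3},\qquad a_2:=3,\qquad a_3:=2.
\]
Points of $\R\times\R^\nu$ are written $\xi=(s,u)$. We call $s$ the height and put $\ee:=(1,0)$.

\subsection{A local model for the cost}

\begin{definition}\label{model}
Let $\nu\ge0$ be an integer and $\alpha\in\{1,2\}$. The cost $c$ has a \emph{model of type $(\nu,\alpha)$} if there are $\rho,\kappa>0$, $t\in\R$, points $\bar x^4,\dots,\bar x^N$ and continuous maps $T_j:[-\rho,\rho]^{1+\nu}\to X^j$, $j=1,2,3$, with the following property. The quantities
\begin{align*}
E&:=c(T_1\xi_1,T_2\xi_2,T_3\xi_3,\bar x^4,\dots,\bar x^N)-t-3(s_1-s_2)-2(s_1-s_3),\\
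\Sigma&:=|s_1-s_2|+|s_1-s_3|,\qquad U:=|u_1-u_2|^\alpha+|u_1-u_3|^\alpha
\end{align*}
satisfy $E\ge\kappa U-\eta\Sigma$ everywhere, and $E\le\eta\Sigma$ where $U=0$.
\end{definition}

\begin{lemma}\label{normal}
A non-degenerate $C^2$ cost has a model of type $(d-1,2)$. A cost as in Theorem \ref{second}(b) has a model of type $(0,1)$, after renumbering the variables. The cost $\|x^1-x^2\|_1+\|x^1-x^3\|_1$ has a model of type $(d-1,1)$.
\end{lemma}

\begin{proof}
Let $\bar x$ be as in Definition \ref{nondeg}. Put $t:=c(\bar x)$ and $\zeta_j:=\nabla_jc(\bar x)/|\nabla_jc(\bar x)|^2$. For a parameter $\Lambda>0$, and for $u\in H^1$ and $v=(v_2,v_3)\in H^2\times H^3$, define
\begin{align*}
\Phi_j(s_j,v_j)&:=\bar x^j+v_j+(\Lambda|v_j|^2-a_js_j)\zeta_j\qquad(j=2,3),\\
f(r,u,s_2,s_3,v)&:=c\big(\bar x^1+r\zeta_1+u,\Phi_2(s_2,v_2),\Phi_3(s_3,v_3),\bar x^4,\dots,\bar x^N\big)-t.
\end{align*}
At the origin $f$, $\nabla_uf$ and $\nabla_vf$ vanish, and
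\[
\partial_rf=1,\qquad\partial_{s_j}f=-a_j,\qquad D^2_{vv}f=2\Lambda I+M,\qquad D_u\nabla_{v_j}f=M_j.
\]
Here $M,M_2,M_3$ do not depend on $\Lambda$, and $M_j:H^1\to H^j$ is invertible by non-degeneracy.

For large $\Lambda$ the matrix $2\Lambda I+M$ is positive definite. The implicit function theorem then gives $C^1$ functions $R$ and $V=(V_2,V_3)$ of $\xi=(s,u)$, vanishing at $0$, such that
\begin{equation}\label{implicit}
f=0\quad\text{and}\quad\nabla_vf=0\qquad\text{at }(R(\xi),u,s,s,V(\xi)).
\end{equation}
Differentiating gives $D_uR(0)=0$ and $(2\Lambda I+M)D_uV(0)=-(M_2,M_3)$. Thus $2\Lambda D_uV_j(0)\to-M_j$ as $\Lambda\to\infty$. We fix $\Lambda$ so large that both maps $D_uV_j(0)$ are invertible. Identify $H^1$ with $\R^{d-1}$ and set
\[
T_1\xi:=\bar x^1+R(\xi)\zeta_1+u,\qquad T_j\xi:=\Phi_j(s,V_j(\xi))\quad(j=2,3).
\]

For small $\rho$, the mean value theorem in the variables $s_2,s_3$ of $f$ gives $|E-Q|\le\eta\Sigma/2$, where
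\[
Q:=f\big(R(\xi_1),u_1,s_1,s_1,V_2(\xi_2),V_3(\xi_3)\big).
\]
By \eqref{implicit} and the positivity of $D^2_{vv}f$, the number $Q$ lies between two positive multiples of $\sum_{j=2,3}|V_j(\xi_j)-V_j(\xi_1)|^2$. As $D_uV_j(0)$ is invertible, we obtain, with $\alpha=2$,
\[
\kappa U-C\Sigma^2\le Q\le C(U+\Sigma^2).
\]
The constants $\kappa,C>0$ stay fixed when $\rho$ is decreased. Choosing $\rho$ so that $C\Sigma\le\eta/2$ proves the first claim.

For the second claim we may take the point $\bar x$ in the interior. Repeat the argument without the variables $u,v$. Only the equation $f(R(s),s,s)=0$ has to be solved, which needs only $c\in C^1$, and now $Q=0$.

For the third claim, let $u_0$ be the centre of $[0,1]^{d-1}$ and take $t=1$ and
\[
T_1\xi=(\tfrac34+\tfrac52s,\,u_0+u),\qquad T_j\xi=(\tfrac14+a_js,\,u_0+u)\quad(j=2,3).
\]
For small $\rho$ we have $E=\|u_1-u_2\|_1+\|u_1-u_3\|_1$.
\end{proof}

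\subsection{A long chain of sets}
We next fill a box with connected sets arranged like the tiles of a roof. Consecutive sets are one unit apart along suitable vertical lines, although the number of sets can be much larger than the height of the box. Put
\[
A:=7(2/\eta)^\alpha,\qquad J(\xi,\xi'):=s-s'+A|u-u'|^\alpha.
\]

\begin{lemma}\label{chain}
For integers $L,W\ge1$ there are an integer $n\ge\max\{20,LW^\nu\}$, points $g_0,\dots,g_n$, and disjoint compact connected sets $\Omega_0,\dots,\Omega_n\subset[-2,22L]\times[0,W]^\nu$ such that
\begin{enumerate}
\item[(i)] $g_i-p\ee\in\Omega_{i-p}$ for every integer $p$ with $|p|\le2$ and $0\le i-p\le n$;
\item[(ii)] $J(\xi,\xi')\ge\min\{i-j,3\}-\eta$ for all $\xi\in\Omega_i$ and $\xi'\in\Omega_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a lattice path that visits each point of $\{0,\dots,W-1\}^\nu$ exactly once. We define a polygonal curve $g(\theta)=(h(\theta),u(\theta))$ of unit speed. It starts at height $0$ over the first vertex of the path and rises by $10$. It then follows the path horizontally, rises by $10$, follows the path backwards, rises by $10$, and so on. It stops after $L$ horizontal runs and $L+1$ rises, so its length is $n=10(L+1)+L(W^\nu-1)$. Set
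\[
g_i:=g(i),\qquad\Omega_i:=\{g(\theta)+(i-\theta)\ee:\ \theta\in[0,n],\ |\theta-i|\le2\}.
\]
These sets are compact and connected, lie in the stated box, and satisfy (i).

Let $\xi\in\Omega_i$ and $\xi'\in\Omega_j$ have parameters $\theta$ and $\theta'$. Then $s-s'=i-j-l$, where
\[
l:=(\theta-h(\theta))-(\theta'-h(\theta'))
\]
is the signed horizontal length travelled from $\theta'$ to $\theta$. If $l\le\eta$, then (ii) holds.

If $l>\eta$, then $\theta>\theta'$ and $s-s'\ge h(\theta)-h(\theta')-4\ge-4$. When $[\theta',\theta]$ contains a whole rise, this gives $J\ge6$. Otherwise $u$ and $u'$ are the ends of an arc of length $l$ of a self-avoiding lattice path. Hence $|u-u'|\ge\min\{1,l/\sqrt2\}\ge\eta/2$, and $J\ge-4+7=3$. This proves (ii). Disjointness follows from (ii), since $J(\xi,\xi)=0$.
\end{proof}

\subsection{Construction of the plan}

\begin{proposition}\label{lowerbound}
If $c$ has a model of type $(\nu,\alpha)$, there is $C$ such that
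\[
\Delta_k(c)\ge C^{-1}(\log k)^{-1/(1+\nu/\alpha)}\qquad\text{for all }k\ge2.
\]
\end{proposition}

The plan will have a single point $z^*$ of maximal cost. We construct a weight whose sum over a table does not change under rearrangement. The weight of $z^*$ is negative and exponentially large, while the weights of all cheaper rows are bounded below by a constant. Removing $z^*$ therefore takes exponentially many rows.

\begin{proof}
\emph{Step 1: rescaling.} For small $\eps>0$ put
\[
S_\eps(s,u):=\big(\eps s,(4A\eps/\kappa)^{1/\alpha}u\big),\qquad L:=\Big\lfloor\frac\rho{22\eps}\Big\rfloor,\qquad W:=\Big\lfloor\rho\Big(\frac\kappa{4A\eps}\Big)^{1/\alpha}\Big\rfloor.
\]
Then $S_\eps$ maps $[-3,22L]\times[0,W]^\nu$ into $[-\rho,\rho]^{1+\nu}$. Take the sets of Lemma \ref{chain} and let $\Omega$ be their union. We have
\begin{equation}\label{nlarge}
n\ge c_0\,\eps^{-1-\nu/\alpha},
\end{equation}
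with $c_0>0$ independent of $\eps$. Let
\[
\tau_1=\tau_2=\tau_3:=0.15,\qquad\tau_n:=0.1,\qquad\tau_i:=0\text{ for all other }i.
\]
Define continuous maps $\Psi:\Omega^3\to X$ and $G:\Omega^3\to\R$ by
\[
\Psi(\xi_1,\xi_2,\xi_3):=\big(T_1S_\eps(\xi_1-\tau_i\ee),\,T_2S_\eps\xi_2,\,T_3S_\eps\xi_3,\,\bar x^4,\dots,\bar x^N\big)\quad\text{for }\xi_1\in\Omega_i,
\]
and $G:=(c\circ\Psi-t)/\eps$. Until Step 5 we work on $\Omega^3$ with the cost $G$.

We say that a point of $\Omega_i\times\Omega_{i-p}\times\Omega_{i-q}$ has \emph{type} $(i;p,q)$. The functions $\psi_j(x):=a_jx-\eta|x|$ are increasing and $4$-Lipschitz. At a point of type $(i;p,q)$, Definition \ref{model} therefore gives
\[
G\ge\sum_{j=2,3}\Big(\psi_j(s_1-\tau_i-s_j)+4A|u_1-u_j|^\alpha\Big)\ge\sum_{j=2,3}\psi_j\big(J(\xi_1,\xi_j)-\tau_i\big).
\]
We insert Lemma \ref{chain}(ii). If $p,q\ge-2$, the terms containing $\eta$ add up to at most $11\eta$, so
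\begin{equation}\label{Glow}
G\ge3\min\{p,3\}+2\min\{q,3\}-5\tau_i-0.02\qquad(p,q\ge-2).
\end{equation}
For $|p|,|q|\le2$ with $0\le i-p,\,i-q\le n$, the point
\[
[i;p,q]:=(g_i,\ g_i-p\ee,\ g_i-q\ee)
\]
has type $(i;p,q)$ by Lemma \ref{chain}(i). The upper bound in Definition \ref{model} gives
\begin{equation}\label{Gup}
G([i;p,q])\le3p+2q-5\tau_i+0.02,\qquad G(\xi,\xi,\xi)\le0\quad(\xi\in\Omega).
\end{equation}

\emph{Step 2: the weight.} Let $\lambda>1$ be the real root of $\lambda^3=\lambda+1$. Since $\lambda^5-\lambda^4-1=(\lambda^3-\lambda-1)(\lambda^2-\lambda+1)$, we have
\begin{equation}\label{plastic}
\lambda^{-2}+\lambda^{-3}=1=\lambda^{-1}+\lambda^{-5}.
\end{equation}
At points of type $(i;p,q)$ define
\[
w:=\lambda^{i-p-2}+\lambda^{i-q-3}-\lambda^i.
\]
This is a sum of three functions, each depending on one coordinate. Hence the integral of $w$ depends only on the marginals, and its sum over a table is invariant under rearrangement.

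The weight decreases in $p$ and in $q$. It is positive if $p\le-2$ or $q\le-3$. By \eqref{plastic} it vanishes when $(p,q)$ is $(-1,2)$, $(0,0)$ or $(1,-1)$. So $w<0$ is possible only in the four cases
\[
p=-1,\ q\ge3;\qquad p=0,\ q\ge1;\qquad p=1,\ q\ge0;\qquad p\ge2,\ q\ge-2.
\]
In each of them $3\min\{p,3\}+2\min\{q,3\}\ge2$, and \eqref{Glow} gives
\begin{equation}\label{neg}
w<0\quad\Longrightarrow\quad G\ge1.98-5\tau_i\ge1.23.
\end{equation}

Let $z^*$ minimise $G$ on the compact set of points with $i=n$ and $w<0$. This set contains $[n;0,1]$, so \eqref{Gup} and \eqref{neg} give
\[
1.48\le G(z^*)\le1.52.
\]
For $i=n$ we have $p,q\ge0$, and \eqref{Glow} gives $G\ge2.48$ unless $(p,q)$ is $(0,0)$ or $(0,1)$. Thus $z^*$ has type $(n;0,1)$, and by \eqref{plastic}
\begin{equation}\label{top}
w(z^*)=\lambda^{n-4}-\lambda^{n-3}=-\lambda^{n-8}.
\end{equation}
Consider a point with $w<0$ and $G<G(z^*)$. It has $\tau_i\ne0$ by \eqref{neg}, and $i\ne n$ by the choice of $z^*$. Hence $i\le3$. We conclude that
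\begin{equation}\label{cheap}
G<G(z^*)\quad\Longrightarrow\quad w\ge-\lambda^3.
\end{equation}

\emph{Step 3: two measures with the same marginals.} Let $Z$ be an indeterminate. Repeated use of $Z^{j+3}=(Z^3-Z-1)Z^j+Z^{j+1}+Z^j$ gives integers $m_i,b_r\ge0$ such that
\begin{equation}\label{division}
Z^{n-1}=(Z^3-Z-1)\sum_{i=2}^{n-2}m_iZ^{i-2}+\sum_{r=1}^3b_rZ^{r-1}.
\end{equation}
Set
\[
\gamma_1:=\sum_{i=2}^{n-2}m_i\big(\delta_{[i;-1,2]}+\delta_{[i+1;1,-1]}\big),\qquad\beta_1:=\sum_{r=1}^3b_r\,\delta_{[r;0,1]}.
\]
Let $\sigma_1,\sigma_2,\sigma_3$ be the marginals of the signed measure $\delta_{z^*}+\gamma_1-\beta_1$, and let $P_j(Z):=\sum_i\sigma_j(\Omega_i)Z^i$. The two points with coefficient $m_i$ lie in $\Omega_i\times\Omega_{i+1}\times\Omega_{i-2}$ and $\Omega_{i+1}\times\Omega_i\times\Omega_{i+2}$. It follows that $P_2=P_1$ and
\[
P_3-P_1=Z^{n-1}-Z^n+\sum_im_iZ^{i-2}(1-Z^2-Z^3+Z^4)-\sum_rb_r(Z^{r-1}-Z^r).
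\]
Since $1-Z^2-Z^3+Z^4=-(1-Z)(Z^3-Z-1)$, identity \eqref{division} shows that $P_3=P_1$. Thus $\sigma_2-\sigma_1$ and $\sigma_3-\sigma_1$ have zero mass on each $\Omega_i$.

Each of these two differences is therefore a finite sum of terms $\delta_{\xi'}-\delta_\xi$, with $\xi,\xi'$ in the same $\Omega_i$. As $\Omega_i$ is connected, we can insert intermediate points and make every $|\xi-\xi'|$ as small as we wish. By \eqref{Gup} and uniform continuity, we may then assume that $G(\xi,\xi',\xi)\le1$ and $G(\xi,\xi,\xi')\le1$. Let $\beta_2$ be the sum of $\delta_{(\xi,\xi',\xi)}$ over the terms of $\sigma_2-\sigma_1$ and of $\delta_{(\xi,\xi,\xi')}$ over the terms of $\sigma_3-\sigma_1$.

The three marginals of $\delta_{z^*}+\gamma_1-\beta_1-\beta_2$ are now equal to one signed measure $\sigma^+-\sigma^-$. With $\iota(\xi):=(\xi,\xi,\xi)$, put
\[
\gamma_2:=\gamma_1+\iota_\sharp\sigma^-,\qquad\beta:=\beta_1+\beta_2+\iota_\sharp\sigma^+.
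\]
These measures are finitely supported, with positive integer weights. The measures $\delta_{z^*}+\gamma_2$ and $\beta$ have the same marginals. By \eqref{Gup} and Step 2,
\begin{equation}\label{levels}
w=0\ \text{ and }\ G\le1.02\ \text{ on }\spt\gamma_2,\qquad G\le1.27\ \text{ on }\spt\beta.
\end{equation}

\emph{Step 4: monotonicity.} By Lemma \ref{exist} there is a measure $\gamma_3$, with the marginals of $\gamma_2$, that is optimal and ICM for $G$. On its finite support $G\le1.02$, so $w\ge0$ there by \eqref{neg}. Since $\int w\,d\gamma_3=\int w\,d\gamma_2=0$, we have $w=0$ on $\spt\gamma_3$. Let
\[
\gamma:=\delta_{z^*}+\gamma_3.
\]
Suppose that a table with $m$ rows in $\spt\gamma$ has a rearrangement of strictly smaller maximal cost. As $\gamma_3$ is ICM, the table contains $z^*$. Its maximal cost is thus $G(z^*)$, and by \eqref{top} its total weight is at most $-\lambda^{n-8}$. By \eqref{cheap}, the total weight of the rearrangement is at least $-m\lambda^3$. The two totals are equal, so $m\ge\lambda^{n-11}$. Hence $\gamma$ is $k$-ICM for every $k<\lambda^{n-11}$.

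\emph{Step 5: return to $X$.} Normalise $\gamma$ and $\beta$ to probability measures. The map $\Psi$ acts on each coordinate separately, so $\Psi_\sharp\gamma$ and $\Psi_\sharp\beta$ have the same marginals. For the same reason, a table in $\Psi(\spt\gamma)$ and any rearrangement of it lift to a table in $\spt\gamma$ and a rearrangement of that table. Therefore $\Psi_\sharp\gamma$ is $k$-ICM for $c$ when $k<\lambda^{n-11}$, and for these $k$
\[
\Delta_k(c)\ge(1.48-1.27)\,\eps\ge\eps/5.
\]
By \eqref{nlarge} we may take $\eps=c_1(\log k)^{-1/(1+\nu/\alpha)}$, with $c_1>0$ small and independent of $k\ge2$.
\end{proof}

\subsection{Proof of the main theorems and an example}\label{final}

\begin{proof}[Proof of Theorem \ref{main}]
We have $\log K_N(n)\le C_Nn$. For large $k$, Proposition \ref{smoothupper} therefore applies with $\eps=C(\log k)^{-2/(d+1)}$ and gives the upper bound. The remaining values of $k$ are covered by $\Delta_k(c)\le\max c-\min c$. The lower bound follows from Lemma \ref{normal} and Proposition \ref{lowerbound} with $(\nu,\alpha)=(d-1,2)$, for which $1+\nu/\alpha=(d+1)/2$.
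\end{proof}

\begin{proof}[Proof of Theorem \ref{second}]
Let $c$ be Lipschitz and $0<\eps\le1$. Partition $[0,1]^d$ into $n\le(2/\eps)^d$ cubes of side at most $\eps$. Apply Proposition \ref{cells} to an optimal plan, with $\ell^i(y)$ the index of the cube containing $y^i$. This gives $\Delta_k(c)\le C\eps$ for $k\ge K_N(n)$. Choosing $\eps$ in terms of $k$ proves the upper bound in (a) and, as $K_2(n)=2n$, the first bound in (c). The second bound in (c) follows in the same way from Proposition \ref{smoothupper}. The lower bounds in (a) and (b) follow from Lemma \ref{normal} and Proposition \ref{lowerbound}, with types $(d-1,1)$ and $(0,1)$ respectively.
\end{proof}

The effect of the third marginal is already visible for linear costs on the line.

\begin{example}
Let $d=1$. For $c=x^1+x^2$, a $2$-ICM set cannot contain two points one of which is strictly larger than the other in both coordinates. The only $2$-ICM plan with given marginals is thus the decreasing coupling, and it is optimal by Lemma \ref{exist}. So $\Delta_2(c)=0$.

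For $c=x^1+x^2+x^3$, Theorem \ref{main} shows that $\Delta_k(c)$ has exact order $1/\log k$. The construction also gives a statement about bottleneck assignment. The measures $\delta_{z^*}+\gamma_2$ and $\beta$ of Step 3 have integer weights, so they form a table and a rearrangement of it. A rearrangement that lowers the maximal cost must change the row $z^*$, and by \eqref{levels} the weight count of Step 4 applies to the changed rows. Hence, for every small $\eps$, there is a matrix with three columns and entries in $[0,1]$ with the following two properties. Permuting entries within the columns can lower its largest row sum by $\eps/5$. Every such permutation that lowers the largest row sum at all changes at least $e^{c_2/\eps}$ rows, where $c_2>0$ is an absolute constant.
\end{example}

\end{document}
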